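# Selective Attention versus Many Heads: A Square-Root Law for Query Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective self-attention (SSA) multiplies the logits of each query by a learned inverse temperature. Zhang et al. (2024) support this design with a two-token example in which it lowers the weight norm needed to express a target attention map. That saving is a constant factor unless the tokens are nearly collinear, and it is measured against a single head. We determine how large the advantage can be on $K$ tokens against any number of heads. We construct $K$ well-separated tokens in dimension $O(\log K)$ on which one SSA head, with its original gate and polylogarithmic weights, approximates $K/2$ copies of the same target. No vanilla head does so at any norm. A linear combination of vanilla heads needs total weight $\Omega(\sqrt{K/\log K})$, which is exponential in the dimension. Conversely, total weight $\widetilde O(\sqrt K)$ suffices to approximate every SSA head on every well-separated vocabulary. The separation is therefore optimal up to logarithmic factors.

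## 1 Introduction

An attention head decides which tokens a query reads and how sharply it concentrates on them. In a vanilla head, one query-key matrix $W$ makes both decisions. The SSA layer of Zhang et al. [1] assigns the second decision to a scalar inverse temperature $\tau$ computed from the query.

The main expressivity result of [1], its Proposition 1, concerns two unit tokens $e_1,e_2$ with correlation $\rho$ and the target map

$$P_2=\begin{bmatrix}1-\gamma&\gamma\\0&1\end{bmatrix}.$$

The first token is *general* and spreads its attention. The second is *specific* and attends only to itself. Let $\Gamma=|\log\frac{1-\gamma}{\gamma}|$ and $\varepsilon\le\frac12\min(\gamma,1-\gamma)$. The proposition gives a necessary norm for a vanilla head and a sufficient norm for SSA at accuracy $\varepsilon$:

$$\|W\|\ge\frac{\log\frac1{4\varepsilon}-\Gamma}{\|e_1-e_2\|\sqrt{2-2\rho^2}},\qquad \tau\|W\|\le\frac{\max\{\log\frac1\varepsilon,\ \Gamma/\sqrt{1-\rho^2}\}}{\|e_1-e_2\|}.$$

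The ratio of these bounds is $O(1/\sqrt{1-\rho^2})$. This leaves open whether temperature matters for well-separated tokens, and whether a few extra heads can replace it. We answer both questions.

- **An exponential separation.** Let the target consist of $K/2$ copies of $P_2$, with $\gamma<1/2$. One small SSA head approximates it on a vocabulary with pairwise distances at least $1/2$. For fixed $\varepsilon<\gamma/2$ and large $K$, no vanilla head reaches error $\varepsilon$, and any number of heads needs total weight $\Omega(\sqrt{K/\log K})$. The threshold $\gamma/2$ is sharp (Theorem 1).
- **A matching simulation.** On every well-separated vocabulary, vanilla heads of total weight $\widetilde O(\sqrt K)$ approximate any SSA head on all contexts at once (Theorem 2).
- **The exact single-head factor.** We compute the largest norm saving over one vanilla head for every vocabulary (Proposition 1).
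- **Unrestricted weights.** If only heads are counted, the worst-case cost of a temperature is $K^{1-o(1)}$ heads (Proposition 2).

## 2 Related Work

**Temperature scaling and gating:** Much of the theory after [1] studies how temperature should depend on context length [2, 3]. A limitation of temperature within one attention row is proved in [4]. Gates on the attention output are studied empirically in [5] and geometrically in [6], and a sink logit can act as such a gate [7]. Our simulation has no sink and obtains gating from cancellation between heads. Proposition 1 of [1] is the closest earlier result, and we know of no later strengthening of it.

**Expressivity of attention maps:** The dimension one head needs to realize a stochastic matrix is studied in [8, 9]. Raikova [10] characterizes convex mixtures of scalar heads with free queries and keys. Amsel, Yehudai and Bruna [11] use spherical harmonics to separate one full-rank head from many low-rank heads. Our competing heads have full rank and arbitrary norm. Counting bounds on the heads needed for Boolean functions appear in [12].

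**Depth separation and borrowed techniques:** Our lower bound reduces attention to a network with one hidden layer. The harmonic analysis on a product of spheres follows Daniely [13]. Symmetrizing and then testing against a function orthogonal to low-degree polynomials comes from communication complexity [14, 15]. Depth separations without weight restrictions are known [16, 17, 18], and we use Lemma 1 as a tool without claiming a new depth separation. The Hadamard-power argument in Lemma 2 is standard for neural kernels [19], and Proposition 2(b) uses the substitution of Bartlett and Williamson [20].

## 3 Methodology: Selective and Vanilla Attention Layers

A *vocabulary* consists of $K\ge2$ distinct unit vectors $e_1,\dots,e_K\in\mathbb R^d$, the rows of $E$. A *context* $X$ is a nonempty set of tokens stacked as rows. We write $\mathbb S$ for softmax, $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants. Logarithms are natural.

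**Definition 1 (Heads).** On a query $e$ and context $X$, a *vanilla head* and a *selective head* produce the rows

$$\mathbb S\big(X(W^\top e+b)\big)\qquad\text{and}\qquad\mathbb S\big(\tau(e)XW^\top e\big),$$

respectively. The *effective norm* of a selective head is $\max_i|\tau(e_i)|\,\|W\|$. The *attention map* of a head is the $K\times K$ matrix obtained from $X=E$ and the queries $e_1,\dots,e_K$.

The vanilla heads of [1] have $b=0$. Our multi-head bounds allow a query bias in both directions.

• **Several heads.** A *combination* of $H$ vanilla heads produces the rows $\sum_hc_h\mathbb S(X(W_h^\top e+b_h))$ with $c_h\in\mathbb R$. Its *weight* is $\|c\|_1$. More generally, a *vanilla layer* outputs

$$\sum_{h=1}^HV_hX^\top\mathbb S\big(X(W_h^\top e+b_h)\big),\qquad V_h\in\mathbb R^{d\times d},$$

and has weight $\sum_h\|V_h\|$. A combination corresponds to $V_h=c_hI$. Weight does not charge for $H$, $W_h$ or $b_h$. The output of a selective head is $X^\top$ times its row.

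• **The gate.** In general $\tau$ is an arbitrary function of the token. For the main separation we use only the *weight-sharing gate* of [1]:

$$W=W_qW_k^\top,\qquad\tau(e)=\tau_0+\tanh\big(w^\top\mathrm{GeLU}(W_q^\top e)\big).\tag{1}$$

Here $W_q,W_k\in\mathbb R^{d\times d}$, and the constant $\tau_0$ stands for the positional term. The gate adds $d+1$ parameters.

• **The error.** Put $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$, also for signed vectors. Let $\mathrm{err}(A,P)$ be the mean of this distance over the rows of two maps, and let $\mathrm{err}_\infty(A,P)$ be its maximum. For $2\times2$ stochastic matrices, $\mathrm{err}_\infty$ is the entrywise error.

## 4 Theoretical Insights into Query Temperature

### 4.1 The benefits against one head

Against one head, the advantage is a matter of linear algebra. Let $\kappa(E)=\max_D\|E^\dagger DE\|$, where $D$ ranges over diagonal $0/1$ matrices and $E^\dagger$ is the pseudoinverse.

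**Proposition 1.** *Consider temperatures $\tau\ge0$ and vanilla heads with $b=0$. If the tokens are linearly independent, every selective map of effective norm $B$ is a vanilla map of norm at most $\kappa(E)B$, and this factor is attained. If they are dependent, some selective map is not a vanilla map.*

*Proof.* For independent tokens, $W'=E^\dagger\mathrm{diag}(\tau)EW$ gives the same logits. Convexity in $\tau$ gives $\|W'\|\le\kappa(E)B$.

Conversely, let $v=(e_1-e_2)/\|e_1-e_2\|$. Take $\mathrm{diag}(\tau)=D$ and $W=Buv^\top$ for a unit vector $u$. Matching the log-odds of the first two keys forces $EW'v=BDEu$. Hence $\|W'\|\ge B\|E^\dagger DEu\|$, and we maximize over $D$ and $u$.

If the tokens are dependent, say $\sum_i\alpha_ie_i=0$ with $\alpha_1\ne0$, take $D=\mathrm{diag}(1,0,\dots,0)$ and $u=e_1$. Multiplying $EW'v=BDEu$ by $\alpha^\top$ shows that it has no solution. ∎

For two tokens, $\kappa(E)=1/\sqrt{1-\rho^2}$. A substantially stronger separation therefore needs more tokens.

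### 4.2 The benefits against any number of heads

**Paired token setup:** The tokens come in pairs of one general and one specific token. The target is $P_K=I_{K/2}\otimes P_2$.

**Theorem 1.** *For every sufficiently large even $K$, there is a vocabulary in dimension $d=8\lceil16\log K\rceil$, with pairwise distances at least $1/2$, such that the following hold for all $\gamma,\varepsilon\in(0,1/2)$.*

*(a) One selective head with the gate (1) and $\tau>0$ approximates $P_K$ with $\mathrm{err}_\infty\le\varepsilon$. Its effective norm is $O_\gamma(\log\frac1\varepsilon\log\frac K\varepsilon)$, and all its parameters are $O_\gamma(\log^C\frac K\varepsilon)$.*

*(b) The map $A$ of every combination of vanilla heads satisfies*

$$\mathrm{err}(A,P_K)\ \ge\ \frac\gamma2-\frac2{\log K}-C\|c\|_1\sqrt{\frac{\log K}K}.\tag{2}$$

*(c) One vanilla head attains $\mathrm{err}_\infty\le\gamma/2+\varepsilon$.*

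*(d) Give each query $e_i$ its own pair as context, with desired output $\sum_j(P_K)_{ij}e_j$. The head in (a) has Euclidean error at most $\varepsilon$ on every query. The mean Euclidean error of every vanilla layer obeys (2), with $\sum_h\|V_h\|$ in place of $\|c\|_1$.*

**Comparison to the two-token bound.** Fix $\varepsilon<\gamma/2$ and let $K$ be large. By (2), neither a single head nor an average of heads reaches error $\varepsilon$, whatever the query-key norms. Signed combinations need weight

$$\Omega\Big((\gamma-2\varepsilon)\sqrt{K/\log K}\Big)=e^{\Omega(d)},$$

while the selective head has size $\mathrm{poly}(d)$. Each pair in our construction has correlation $1/2$, so the factor in Proposition 1 for an isolated pair is only $2/\sqrt3$. The gap comes from sharing parameters across pairs.

The proof uses a product structure. The two tokens of every pair differ in the same coordinate. Softmax factorizes along that coordinate, so every vanilla head acts on it as one $\tanh$ neuron. We then make the identity of the specific token easy for the gate (1) and hard for sums of such neurons.

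### 4.3 The limits of query temperature

No choice of well-separated vocabulary, gate or target gives a much larger gap.

**Theorem 2.** *Consider any vocabulary with pairwise distances at least $\delta\in(0,1]$, and any selective head of effective norm $B$ with arbitrary real temperatures. Let $\varepsilon\in(0,1)$ and $\Lambda=\log\frac{2K(1+B)}{\delta\varepsilon}$. There is a finite combination of vanilla heads with*

$$\|c\|_1\le C\Lambda^4\sqrt{\frac K{\delta\varepsilon}}$$

*whose row is within $\mathrm{TV}$ distance $\varepsilon$ of the selective row, for every query in the vocabulary and every context.*

Fix $\delta\le1/2$ and $\varepsilon<1/4$, and allow $B\le K$. By Theorems 1 and 2, the worst-case weight needed to replace one selective head is $K^{1/2+o(1)}$.

The main step is to multiply the rows of a head, after a fixed centering, by the sign of an affine function of the query. We do this at polylogarithmic cost by composing two truncated Hilbert transforms along a direction in query space. Every set of queries is then written as a combination of such signs.

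### 4.4 The benefits when weights are unrestricted

Many heads remain necessary even if arbitrarily large weights are free.

**Proposition 2.**

*(a) On every vocabulary, combinations of $K+1$ vanilla heads approximate any selective head arbitrarily well on all contexts.*

*(b) For large even $K$, there is a vocabulary with the dimension and separation of Theorem 1 on which the following holds for all $\gamma\in(0,1/2)$. Selective heads with two-valued temperatures approximate $P_K$ arbitrarily well. Every combination with $\mathrm{err}_\infty<\gamma/2$ has $\Omega(K/\log^2K)$ heads.*

*(c) Consider the head of Theorem 1(a). There is a distribution on two-token contexts of unit vectors, with the query in the context, on which every $H$-head vanilla layer differs from this head in root mean square by at least*

$$\gamma/2-\varepsilon-C/d-C\sqrt{dH}\,2^{-d/16}.$$

Part (b) stores a temperature for each token. Part (c) uses the small gate (1), but its tokens range over a continuum.

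## 5 Conclusions, Limitations, and Future Directions

On $K$ well-separated tokens, replacing one query temperature by vanilla heads costs total weight $K^{1/2+o(1)}$ in the worst case. The worst case already occurs for the weight-sharing gate and for repeated copies of the two-token target of [1].

**Future research.** The logarithmic gap between Theorems 1 and 2 remains open. We also do not know whether the gate (1) can force $K^{1-o(1)}$ heads on a finite vocabulary when weights are unrestricted.

**Limitations.** As in Proposition 1 of [1], the embeddings are fixed and there is one attention layer. A preceding feed-forward network could compute the gate. Our lower bounds for arbitrary value matrices use two-token contexts. The hard vocabularies are worst-case constructions, and the results do not address training.

## Appendix A: Proofs

### A.1 A hard distribution for ridge functions

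Write $x=(y,z)\in S^{n-1}\times S^{n-1}$, and let $\nu$ be the uniform distribution on this product. Put

$$t=\langle y,z\rangle,\qquad g(x)=\operatorname{sign}t,\qquad a=n^{-4}.$$

A *ridge function* has the form $\phi(\langle u,y\rangle+\langle v,z\rangle)$ with $\phi$ continuous.

**Lemma 1.** *For large $n$, there are a distribution $\mu$ of $x$ and a function $\sigma(x)\in\{\pm1\}$ such that:*

1. *Under $\mu$, the vector $y$ is uniform and $|t|\ge a$.*
2. *$\mathbb E_\mu[\sigma g]\ge1-32/n$.*
3. *Every sum $f$ of $H$ ridge functions satisfies $|\mathbb E_\mu[\sigma f]|\le2^{-n/2}\sqrt H\,\|f\|_{L^2(\nu)}$.*

*Proof.* **Construction.** Let $I=[-\frac12,\frac12]$ and $J=\{t\in I:|t|\ge a\}$. A polynomial $p$ of degree at most $n$ satisfies, on $I$,

$$\|p'\|_\infty\le2n^2\|p\|_\infty,\qquad\|p\|_\infty\le(n+1)\|p\|_{L^2(I)}.$$

The first bound is Markov's inequality for polynomials. The second follows from the Legendre expansion and Cauchy–Schwarz. Since $|I\setminus J|(n+1)^2\le3/4$, the second also gives $\|p\|_{L^2(I)}\le2\|p\|_{L^2(J)}$.

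Let $\psi_0(t)=\frac{\operatorname{sign}t}{2a}\mathbf 1\{a\le|t|\le2a\}$. Let $\psi_1$ be its orthogonal projection in $L^2(J)$ onto polynomials of degree at most $n$. Then

$$\|\psi_1\|_{L^2(J)}^2=\frac1{2a}\int_a^{2a}\big(\psi_1(t)-\psi_1(-t)\big)dt\le2a\|\psi_1'\|_\infty\le8an^2(n+1)\|\psi_1\|_{L^2(J)}.$$

Hence $\|\psi_1\|_{L^1(J)}\le\|\psi_1\|_{L^2(J)}\le16/n$. The function $\psi=(\psi_0-\psi_1)\mathbf 1_J$ is orthogonal to all polynomials of degree at most $n$, and

$$\big|\|\psi\|_1-1\big|\le\frac{16}n,\qquad\int\psi(t)\operatorname{sign}t\,dt\ge1-\frac{16}n,\qquad\|\psi\|_2\le\|\psi_0\|_2\le n^2.$$

To define $\mu$, draw $t$ with density $|\psi|/\|\psi\|_1$, and then draw $(y,z)$ from the rotation-invariant distribution on pairs with inner product $t$. Put $\sigma=\operatorname{sign}\psi(t)$. Claims 1 and 2 follow.

**Claim 3.** Let $Y_{k,1},\dots,Y_{k,D_k}$ be an orthonormal basis of the spherical harmonics of degree $k$. Define

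$$(M_k)_{ij}=\mathbb E_\nu[f(y,z)Y_{k,i}(y)Y_{k,j}(z)].$$

Bessel's inequality gives $\sum_k\|M_k\|_F^2\le\|f\|_{L^2(\nu)}^2$.

The Funk–Hecke formula [21] states that, for a unit vector $\hat u$, the mean $\mathbb E_y[\phi(\langle\hat u,y\rangle)Y_{k,i}(y)]$ equals $Y_{k,i}(\hat u)$ times a scalar independent of $i$. Apply it first in $y$ and then in $z$. For $k\ge1$, one ridge function contributes to $(M_k)_{ij}$ a fixed multiple of $Y_{k,i}(u/\|u\|)\,Y_{k,j}(v/\|v\|)$, or zero if $u=0$ or $v=0$. Thus $\operatorname{rank}M_k\le H$, and

$$(\operatorname{tr}M_k)^2\le H\|M_k\|_F^2.$$

By the addition formula [21], the functions $Q_k(t)=D_k^{-1/2}\sum_iY_{k,i}(y)Y_{k,i}(z)$ are the orthonormal polynomials for the law of $t$ under $\nu$. The coefficient of $\bar f(t)=\mathbb E_\nu[f\mid t]$ on $Q_k$ is therefore $D_k^{-1/2}\operatorname{tr}M_k$. Let $p$ be the truncation of this expansion at degree $n$. For $k>n$,

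$$D_k\ge\binom{n+k-2}{n-2}\ge\binom{2n-3}{n-2}\ge\frac{4^n}{16n}.$$

The density of $t$ under $\nu$ is proportional to $(1-t^2)^{(n-3)/2}$, so it is at least $\frac12(3/4)^{n/2}$ on $I$. Parseval's identity now gives

$$\int_I(\bar f-p)^2dt\le2\Big(\frac43\Big)^{n/2}\sum_{k>n}\frac{H\|M_k\|_F^2}{D_k}\le32n\,12^{-n/2}H\|f\|_{L^2(\nu)}^2.$$

Finally, $\mathbb E_\mu[\sigma f]=\|\psi\|_1^{-1}\int\psi\,(\bar f-p)\,dt$. Claim 3 follows from Cauchy–Schwarz, because $2n^2\sqrt{32n}\,12^{-n/4}\le2^{-n/2}$ for large $n$. ∎

### A.2 Proof of Theorem 1

**The vocabulary.** Set $n=\lceil16\log K\rceil$, $d=8n$ and $N=K/2$. Let $\mathcal F$ be the class of ridge functions whose profile $\phi$ is nondecreasing with values in $[-1,1]$. Draw $x_j=(y_j,z_j)$ independently from $\mu$ for $j\le N$, and write $\sigma_j=\sigma(x_j)$. We show that, with positive probability,

$$\max_{j\ne k}\langle y_j,y_k\rangle\le\frac12,\qquad\frac1N\sum_j\sigma_jg(x_j)\ge1-\frac{128}n,\qquad\sup_{f\in\mathcal F}\Big|\frac1N\sum_j\sigma_jf(x_j)\Big|\le C\sqrt{\frac nN}.\tag{3}$$

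By the spherical cap bound $\Pr[\langle y_j,y_k\rangle>\frac12]\le e^{-n/8}$, the first condition fails with probability at most $1/8$. By Lemma 1 and Markov's inequality applied to the average of $1-\sigma_jg(x_j)\ge0$, the second fails with probability at most $1/4$.

For the third, we use the following fact [22, Theorem 8.3.23]. Over a class of sets of VC dimension $v\ge1$, the expected largest deviation of empirical frequencies from probabilities is at most $C\sqrt{v/N}$. Apply this to halfspaces intersected with $\{\sigma=1\}$, and to halfspaces intersected with $\{\sigma=-1\}$. Each class has VC dimension at most $2n+1$. Every $f\in\mathcal F$ can be written as

$$f=-1+\int_{-1}^1\mathbf 1\{f>r\}\,dr,$$

and each set $\{f>r\}$ is a possibly trivial halfspace. So with probability at least $3/4$, all the averages in the third condition are within $C\sqrt{n/N}$ of their means. By Lemma 1, these means have absolute value at most $2^{-n/2}\le K^{-5}$.

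Fix a sample satisfying (3). For $s\in\{\pm1\}$ define

$$e(s,x)=\tfrac12(1,s,y,z,0,\dots,0)\in\mathbb R^d.$$

Pair $j$ consists of the general token $e(-g(x_j),x_j)$ followed by the specific token $e(g(x_j),x_j)$. All tokens have unit norm. Paired tokens are at distance $1$, and all other distances are at least $\|y_j-y_k\|/2\ge1/2$.

**Part (a): the gate.** Recall that $\mathrm{GeLU}(u)=u\Phi(u)$, where $\Phi$ is the standard normal distribution function. Its second derivative is $(2-u^2)\Phi'(u)$, and its fourth derivative is bounded. In particular, $c_0=\mathrm{GeLU}''(0)-\mathrm{GeLU}''(1)>0$. For $\lambda>0$ define

$$F_0=\sum_{r,\eta,\omega\in\{\pm1\}}\ \sum_{l=1}^nr\eta\;\mathrm{GeLU}\Big(\frac{1-rs}2+\omega\lambda\big(y^{(l)}+\eta z^{(l)}\big)\Big),$$

where superscripts denote coordinates. Expand each term about $(1-rs)/2$. Summing over $\omega$ removes the odd orders, and summing over $\eta$ removes the constant order. Since $\sum_\eta\eta\|y+\eta z\|^2=4t$ and $\sum_l(y^{(l)}\pm z^{(l)})^4\le16$, we get

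$$F_0=4c_0\lambda^2st+O(\lambda^4),$$

with an absolute implied constant. Take $\lambda^2$ to be a sufficiently small constant multiple of $a$. Then $s\,g(x)F_0\ge2c_0\lambda^2a$ whenever $|t|\ge a$.

Put $R=\log(3/\varepsilon)$ and $F=RF_0/(2c_0\lambda^2a)$. Then $F\ge R$ on specific tokens and $F\le-R$ on general tokens. The $8n=d$ arguments of GeLU are linear in $e(s,x)$. Hence $F=w^\top\mathrm{GeLU}(W_q^\top e)$, with $W_q\in\mathbb R^{d\times d}$ and $\|w\|_\infty=O(Rn^8)$.

**Part (a): the head.** Set

$$\beta=\frac2\Gamma\log\frac{3K}\varepsilon,\qquad W_0=\mathrm{diag}(0,2,4\beta I_n,0,\dots,0),\qquad W=\frac R2W_0,\qquad\tau_0=1+\frac{2\Gamma}R.$$

The matrix $W_qW_q^\top$ is diagonal. Its first two entries are $8n$, its next $2n$ entries are $32\lambda^2$, and the rest vanish. So $W_k^\top=W_q^\dagger W$ satisfies $W=W_qW_k^\top$, and all parameters have the claimed size.

The logit of query $e(s,x)$ on key $e(s',x')$ is

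$$\theta\Big(\frac{ss'}2+\beta\langle y,y'\rangle\Big),\qquad\theta=\Gamma+\frac R{1+e^{-2F}}\in(\Gamma,\Gamma+R).\tag{4}$$

The effective norm is thus at most $(\Gamma+R)\max(2,4\beta)$. By (3), the attention outside the query's own pair is at most $Ne^{-\Gamma\beta/2}\le\varepsilon/3$.

Within the pair, the other token receives the fraction $1/(1+e^\theta)$. This function of $\theta$ is $\frac14$-Lipschitz, equals $\gamma$ at $\Gamma$, and is at most $\varepsilon/3$ at $\Gamma+R$. Moreover, $\theta$ is within $Re^{-2R}\le\varepsilon/3$ of $\Gamma$ for general tokens, and of $\Gamma+R$ for specific tokens. Every row therefore has error at most $\varepsilon/3+\varepsilon/3+\varepsilon/12<\varepsilon$.

**Part (b).** For any query vector $q$, the logit of key $e(s',x')$ is $q_2s'/2$ plus a function of $x'$. If the context is a union of pairs, softmax therefore makes $s'$ and $x'$ independent, and the mean of $s'$ is $\tanh(q_2/2)$. For a vanilla head and fixed $s$, the vector $q=W_h^\top e(s,x)+b_h$ is affine in $x$. So this mean, as a function of $x$, belongs to $\mathcal F$.

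Take the inner product of row $(s,x_j)$ of $A$ with the vector of key signs $s'$, average over $s$, and call the result $f(x_j)$. Then $f$ is a linear combination of members of $\mathcal F$ whose coefficients have absolute sum at most $\|c\|_1$.

For the target, the same inner product is $s$ for a specific token and $(1-2\gamma)s$ for a general one. In both cases it equals $(1-\gamma)s+\gamma g(x_j)$, whose average over $s$ is $\gamma g(x_j)$. Hence

$$|f(x_j)-\gamma g(x_j)|\le\sum_{s=\pm1}\mathrm{TV}\big(A_{(s,x_j)},(P_K)_{(s,x_j)}\big).\tag{5}$$

Averaging over $j$ and using (3),

$$2\,\mathrm{err}(A,P_K)\ge\frac1N\sum_j\sigma_j\big(\gamma g(x_j)-f(x_j)\big)\ge\gamma\Big(1-\frac{128}n\Big)-C\|c\|_1\sqrt{\frac nN}.$$

This gives (2), since $64\gamma/n\le2/\log K$.

**Part (c).** Use the vanilla head $\theta W_0$ with the constant $\theta=\log\frac{2-\gamma}\gamma\ge\Gamma$. At most $\varepsilon/3$ of the attention leaves the pair. Within the pair, the other token receives the fraction $\gamma/2$, which is at distance $\gamma/2$ from both $0$ and $\gamma$.

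**Part (d).** Paired tokens are at distance $1$. So the output error of the selective head equals its row error within the pair, which was bounded in (a).

A vanilla head has $X^\top\mathbb S(\cdot)=\frac12(1,m_h,y,z,0,\dots,0)$, where $m_h$ is the $\tanh$ computed in (b). Twice the second output coordinate of the layer is therefore

$$\sum_h(V_h)_{22}\,m_h(s,x)+\sum_h\ell_h(x),\tag{6}$$

where $\ell_h$ is affine and $|\ell_h|\le\sqrt3\|V_h\|$. An affine function bounded by $1$ on the domain belongs to $\mathcal F$, by clipping its profile. So the average of (6) over $s$ is a combination of members of $\mathcal F$ with absolute coefficient sum at most $3\sum_h\|V_h\|$. It satisfies (5) with Euclidean output errors in place of the TV distances. The proof concludes as in (b). ∎

### A.3 Proof of Theorem 2

We first write any function on the vocabulary in terms of halfspaces with a margin.

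**Lemma 2.** *There is $m\in[c\delta/K^3,1]$ such that every $f\in\mathbb R^K$ has a finite representation $f_i=\sum_l\alpha_l\operatorname{sign}\ell_l(e_i)$, where each $\ell_l$ is affine and*

$$m\le|\ell_l(e_i)|\le1/m\ \text{ for all }i,l,\qquad\sum_l|\alpha_l|\le C\delta^{-1/2}(\log2K)^{1/4}\|f\|.$$

*Proof.* Let $\tilde e_i=(e_i,1)/\sqrt2$. The Gram matrix $G$ of these vectors has off-diagonal entries in $[0,1-\delta^2/4]$. Let $\xi$ be a standard Gaussian vector and put $\chi_i=\operatorname{sign}\langle\xi,\tilde e_i\rangle$. The Gaussian arcsine identity gives, entrywise,

$$\mathbb E\chi\chi^\top=\frac2\pi\arcsin G=\sum_{k\ge0}a_kG^{\circ(2k+1)},\qquad a_k=\frac{2\binom{2k}k}{\pi4^k(2k+1)}\ge c(k+1)^{-3/2}.$$

Every Hadamard power of $G$ is positive semidefinite. For $k\ge2\delta^{-2}\log2K$, the off-diagonal entries of $G^{\circ(2k+1)}$ are at most $1/(2K)$, so $G^{\circ(2k+1)}\succeq I/2$. Summing over these $k$ gives $\mathbb E\chi\chi^\top\succeq\lambda I$ with $\lambda=c\delta/\sqrt{\log2K}\le1$.

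Put $m=\lambda/(4K^2)$, and let $\Omega$ be the event that all $|\langle\xi,\tilde e_i\rangle|$ lie in $[m,1/m]$. Then $\Pr[\Omega^c]\le2Km$. Since $\|\chi\chi^\top\|=K$, the matrix $\Sigma=\mathbb E[\mathbf 1_\Omega\chi\chi^\top]$ satisfies $\Sigma\succeq\lambda I/2$. Now

$$f=\mathbb E\big[\mathbf 1_\Omega(\chi^\top\Sigma^{-1}f)\chi\big],\qquad\mathbb E\big|\mathbf 1_\Omega\chi^\top\Sigma^{-1}f\big|\le(f^\top\Sigma^{-1}f)^{1/2}\le\sqrt{2/\lambda}\,\|f\|.$$

Group the expectation by the finitely many values of $\chi$, and choose one $\xi\in\Omega$ for each value that occurs. ∎

Next, fix a vector $v$ such that

$$|\langle v,e_i\rangle|\le1,\qquad|\langle v,e_i-e_j\rangle|\ge\Delta:=\delta/K^3\quad(i\ne j).\tag{7}$$

Such a vector exists. For $v=\xi/K$ with $\xi$ standard Gaussian, union bounds show that the two conditions fail with probability at most $0.5$ and $0.4$, respectively.

For a context $X$, let $o_X$ be the average of the point masses at the maximizer and the minimizer of $\langle v,\cdot\rangle$ in $X$. This row does not depend on the query.

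**Lemma 3 (Gating by cancellation).** *Let $\|q\|\le B$, $m\le|\zeta|\le1/m$ and $L>1$. Define*

$$\mathcal G_X(q,\zeta)=-\frac1{\pi^2}\iint_{1/L\le|r|,|r'|\le L}\mathbb S\Big(X\big(q+(r\zeta+r')v\big)\Big)\frac{dr\,dr'}{rr'}.$$

*Then, for every context $X$,*

$$\Big\|\mathcal G_X(q,\zeta)-\operatorname{sign}(\zeta)\big(\mathbb S(Xq)-o_X\big)\Big\|_1\le\frac{CK(1+B+\log K)}{\Delta\sqrt{mL}}.$$

*Proof.* Let $p(u)=\mathbb S(X(q+uv))$. Fix a coordinate $j$ and put

$$G(u)=\tfrac12\big(p_j(u)+p_j(-u)\big)-(o_X)_j.$$

The measure $dr\,dr'/(rr')$ has total mass zero and is invariant under $(r,r')\mapsto(-r,-r')$. We may therefore replace $p_j$ by $G$ in the integral.

*Fourier decay.* By (7), $p(u)$ puts mass at most $Ke^{2B-\Delta|u|}$ outside the maximizer when $u>0$, and outside the minimizer when $u<0$. Thus $|G(u)|\le\min(1,Ke^{2B-\Delta|u|})$, and

$$\|G\|_{L^1}\le2(2B+\log K+1)/\Delta.$$

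Let $\bar v(u)\in[-1,1]$ be the mean of $\langle v,\cdot\rangle$ under $p(u)$. Its derivative $\bar v'(u)$ is the corresponding variance, and

$$p_j''=p_j\big[(\langle v,e_j\rangle-\bar v)^2-\bar v'\big].$$

Hence $|p_j''|\le2\bar v'$, which gives $\|G''\|_{L^1}\le4$. The Fourier transform of the even function $G$ therefore satisfies

$$|\widehat G(\omega)|\le\frac{C(1+B+\log K)}{\Delta(1+\omega^2)},\qquad G(u)=\frac1{2\pi}\int\widehat G(\omega)\cos(\omega u)\,d\omega.$$

*The multiplier.* Put $T(\omega)=\frac2\pi\int_{1/L}^L\frac{\sin\omega r}r\,dr$. Since $1/r$ is odd, the cosine addition formula gives

$$-\frac1{\pi^2}\iint\cos\big(\omega(r\zeta+r')\big)\frac{dr\,dr'}{rr'}=T(\omega\zeta)T(\omega).$$

By Fubini's theorem, coordinate $j$ of the error equals

$$\frac1{2\pi}\int\widehat G(\omega)\big(T(\omega\zeta)T(\omega)-\operatorname{sign}\zeta\big)\,d\omega.$$

The sine integral $\mathrm{Si}(u)=\int_0^u\frac{\sin r}r\,dr$ is bounded, and for $u>0$ it satisfies $|\mathrm{Si}(u)|\le u$ and $|\mathrm{Si}(u)-\pi/2|\le2/u$. So $T$ is uniformly bounded, and $|T(\omega)-\operatorname{sign}\omega|\le C(|\omega|+|\omega|^{-1})/L$. It follows that

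$$\big|T(\omega\zeta)T(\omega)-\operatorname{sign}\zeta\big|\le C\min\Big\{1,\frac{|\omega|+|\omega|^{-1}}{mL}\Big\}\le C\Big(\frac{|\omega|+|\omega|^{-1}}{mL}\Big)^{1/2}.$$

The function $(|\omega|+|\omega|^{-1})^{1/2}/(1+\omega^2)$ is integrable. Summing over at most $K$ coordinates proves the lemma. ∎

We now prove the theorem. The case $W=0$ is trivial, so rescale to $\|W\|=1$ and $|\tau(e_i)|\le B$.

**Step 1: rounding the temperatures.** Fix a query $e$ and a context $X$, and let $p(\tau)=\mathbb S(\tau XW^\top e)$. The unscaled logits lie in $[-1,1]$, so $\|p'(\tau)\|_1\le1$. Also,

$$\tau p_j'(\tau)=p_j\big(\log p_j+\mathrm{Ent}(p)\big),\qquad\text{so}\qquad\|\tau p'(\tau)\|_1\le2\,\mathrm{Ent}(p)\le2\log K,$$

where $\mathrm{Ent}$ is Shannon entropy. Round each temperature toward zero to the grid

$$\{0\}\cup\{\pm\varepsilon e^{k\varepsilon/(2\log K)}:k=0,1,\dots\}.$$

By the two derivative bounds, every row changes by at most $\varepsilon$ in $\ell_1$. The rounded temperatures take $J\le C\Lambda^2/\varepsilon$ values $\theta_1,\dots,\theta_J$, on sets $I_1,\dots,I_J$ that partition the vocabulary.

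**Step 2: selecting each level.** By Lemma 2, write $\mathbf 1_{I_k}=\sum_l\alpha_{kl}\operatorname{sign}\ell_{kl}$ on the vocabulary. Since $\sum_k\sqrt{|I_k|}\le\sqrt{JK}$,

$$\mathcal A:=\sum_{k,l}|\alpha_{kl}|\le C\Lambda^{5/4}\sqrt{K/(\delta\varepsilon)}.$$

Consider the row

$$o_X+\sum_{k,l}\alpha_{kl}\,\mathcal G_X\big(\theta_kW^\top e,\ \ell_{kl}(e)\big).\tag{8}$$

By Lemma 3, it approximates

$$o_X+\sum_k\mathbf 1_{I_k}(e)\big(\mathbb S(\theta_kXW^\top e)-o_X\big),$$

which is exactly the rounded selective row. The $\ell_1$ error is at most $C\mathcal AK(1+B+\log K)/(\Delta\sqrt{mL})$. Each of $\mathcal A$, $K$, $1+B$, $1/\Delta$, $1/m$ and $1/\varepsilon$ is at most $e^{C\Lambda}$. So this error is at most $\varepsilon/2$ for some $L$ with $\log L\le C\Lambda$.

**Step 3: realizing (8) by heads.** Each query vector $\theta_kW^\top e+(r\ell_{kl}(e)+r')v$ is affine in $e$ and independent of $X$. It therefore defines a vanilla head. The measure in $\mathcal G_X$ has total variation $(4\log L)^2/\pi^2$. So the sum in (8) is an integral of heads against a signed measure of total variation at most $C\mathcal A\Lambda^2$.

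The rows of a head, over all queries and contexts, form one vector in a finite-dimensional space, and the heads in this integral form a compact set. By Carathéodory's theorem, the integral equals a finite combination of weight at most $C\mathcal A\Lambda^2$.

Finally, average the two heads with constant query vectors $\pm Mv$. For large $M$, this approximates $o_X$ within $\varepsilon/2$ in $\ell_1$ for all $X$.

The total $\ell_1$ error is at most $2\varepsilon$, so the TV error is at most $\varepsilon$. The total weight is at most $1+C\mathcal A\Lambda^2\le C\Lambda^4\sqrt{K/(\delta\varepsilon)}$. ∎

### A.4 Proof of Proposition 2

**Part (a).** Take $v$ as in (7). Give head $i$ the coefficient $1$ and the affine query vector

$$\tau(e_i)W^\top e_i+M(1-\langle e_i,e\rangle)v.$$

On query $e_i$, this head produces the selective row. On every other query, it converges as $M\to\infty$ to the point mass at the maximizer of $\langle v,\cdot\rangle$ in the context. One more head, with query vector $Mv$ and coefficient $1-K$, cancels these point masses in the limit.

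**Part (b).** Keep $n,N,d$ from A.2. By Hoeffding's inequality and a union bound, there are $y_1,\dots,y_N\in\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/2$. Use the tokens $e(s,x_j)$ with $x_j=(y_j,y_j)$. Given labels $g\in\{\pm1\}^N$, declare $e(g_j,x_j)$ specific. For every $g$, the logits (4) approximate $P_K$ within $\varepsilon$ if we set $\theta=\Gamma$ on general tokens and $\theta=\Gamma+R$ on specific ones.

Suppose a combination of $H$ heads has $\mathrm{err}_\infty<\gamma/2$. By (5), a linear combination $f$ of $2H$ $\tanh$ neurons satisfies $g_jf(x_j)>0$ for all $j$.

Encode $y_j$ by a vector $\xi_j\in\{0,1\}^n$. Each neuron equals $(u-1)/(u+1)$, where $u=u_0\prod_{l=1}^nu_l^{\xi_{jl}}$ and $u_0,\dots,u_n$ are positive parameters of that neuron. After the positive denominators are cleared, the sign of $f(x_j)$ is the sign of a polynomial of degree at most $p$ in $p=2H(n+2)$ parameters.

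Warren's theorem [23] states that $N\ge p$ polynomials of degree at most $D$ in $p$ variables realize at most $(4eDN/p)^p$ sign vectors in $\{\pm1\}^N$. Take the largest $H$ with $(4eN)^p<2^N$. Then $H=\Omega(K/\log^2K)$, and some labeling $g$ is not realized by $H$ or fewer heads. Order the vocabulary according to that labeling.

**Part (c).** Draw $x$ from $(1-\frac1n)\mu+\frac1n\nu$ and $s$ uniformly from $\{\pm1\}$. Use the context $\{e(1,x),e(-1,x)\}$ and the query $e(s,x)$. Let $r$ be the root mean square distance between the two outputs. We may assume $r\le1$.

Let $f(x)$ and $f^\star(x)$ be twice the second output coordinate, averaged over $s$, of the vanilla layer and the selective head. Then $|f^\star|\le1$ and $\mathbb E|f-f^\star|^2\le4r^2$. Consequently,

$$\|f\|_{L^2(\nu)}\le3\sqrt n,\qquad\mathbb E_\mu|f-f^\star|\le2r+4/n.$$

The analysis within a pair in A.2 used only $|t|\ge a$. Thus $|f^\star-\gamma g|\le2\varepsilon$ holds $\mu$-almost surely. By (6), $f$ is a sum of $2H+1$ ridge functions. Lemma 1 gives

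$$\gamma\Big(1-\frac{32}n\Big)\le\gamma\,\mathbb E_\mu[\sigma g]\le2\varepsilon+2r+\frac4n+3\sqrt{n(2H+1)}\,2^{-n/2}.$$

Substituting $n=d/8$ proves the claim. ∎
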